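# Gradient-free Sampling with Learned Surrogates Is Governed by Metric Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when learning a surrogate allows a gradient-free Monte Carlo method to escape the dimension dependence of a random walk, and what the learning costs. The target is a smooth density on $\mathbb R^d$ that satisfies a log-Sobolev inequality and is accessible only through unbiased estimates, as in pseudo-marginal MCMC. For *every* class of such targets, the optimal number of evaluations per sample, when $N\ge d$ samples are wanted, lies between $b_N$ and $\kappa^2b_N^4$ up to logarithmic factors. Here $\kappa$ is the condition number, and $b_N$ solves the entropy equation $H(b)=Nb$ of the class. The upper bound is attained by an adaptive sampler whose learning cost is additive, does not involve the mixing time, and is optimal up to logarithms. For kernel exponential families, this cost is at most the squared RKHS norm times one logarithm, for any bounded continuous kernel in any dimension.

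## 1 Introduction

When a posterior density is expensive to estimate, the cost of Markov chain Monte Carlo (MCMC) is essentially the number of density evaluations. Gradient-based methods such as Hamiltonian Monte Carlo (HMC) [2] keep this number small in high dimensions. In pseudo-marginal MCMC [3], however, only noisy values of the density are available. General-purpose methods then need about $\kappa d$ evaluations per sample [4, 5].

Strathmann, Sejdinovic, Livingstone, Szabó and Gretton [1] proposed to close this gap by learning. Their Kernel Hamiltonian Monte Carlo (KMC) fits a kernel exponential family to the chain's history, moves along the fitted model, and uses the noisy density to accept or reject. They observed HMC-like mixing after a learning phase, and left the trade-off between learning and mixing open. The same question applies to Gaussian process emulators [6], local approximations [7] and normalising flows [8].

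There are two reasons to doubt that the trade-off is favourable. First, a model of complexity $M$ seems to need about $M$ effective training samples. These must come from the slow sampler that we hope to replace, which suggests a learning cost of $M\kappa d$. Second, the model is never exact, and correcting a Kullback–Leibler (KL) error $b$ by importance sampling takes about $e^b$ evaluations [9].

In this paper, we show that neither cost is necessary for smooth targets. Suppose that a prior gives mass $e^{-M}$ to models within divergence $b$ of the target. Then $N$ nearly independent samples can be drawn with
$$\widetilde O\big(M+\kappa d+N\kappa^2b^4\big)\tag{1}$$
evaluations, where $\widetilde O$ hides logarithms, including that of the accuracy. The last term improves to $N\kappa$ for well-specified models. The family of models is arbitrary, and the target need not be log-concave.

We also prove a converse for each individual class of targets. Let $H(b)$ be its metric entropy at divergence $b$, and let $b_N$ solve $H(b)=Nb$, the equation that governs density estimation [10]. No algorithm uses fewer than about $Nb_N$ evaluations. For well-conditioned targets, a polylogarithmic cost per sample is therefore possible *if and only if* $b_N$ is polylogarithmic.

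The learning rule is simple. We draw a model at random, evaluate the target at a few points proposed by that model, and use the model if it fits. Otherwise we discard every model that does not fit those points much better.

## 2 Background and Previous Work

Let $\mathcal S_\epsilon$ be the set of $C^2$ functions on $\mathbb R^d$ whose Hessian has operator norm at most $\epsilon$ everywhere. The target is $\pi\propto e^{-U}$, with space rescaled so that $U\in\mathcal S_1$. A *model* is any $f\in\mathcal S_1$, and $\pi^f\propto e^{-f}$ when this is integrable. The letters $c,C$ denote positive universal constants that may change from line to line. The integer $\ell$ is a logarithmic parameter specified in each statement, and $C_0$ is a sufficiently large universal constant.

**Noisy evaluations.** An *evaluation* at $x$ returns a random number $\hat U(x)$ with
$$\mathbb E\,e^{-\hat U(x)}=e^{-U(x)},\qquad|\hat U(x)-U(x)|\le1.\tag{2}$$
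Its law is unknown and may depend on $x$, and each call uses fresh randomness. Unbiased density estimators with uniformly sub-exponential relative error reduce to (2) by averaging (Appendix E).

**Divergences.** Besides KL, we use the Bhattacharyya divergence and the score matching objective of [1],
$$B(\pi,\rho)=-\log\int\sqrt{\pi\rho},\qquad J(f)=\tfrac12\mathbb E_\pi|\nabla f-\nabla U|^2.$$
Note that $2B$ is at most the KL divergence in either direction.

**Log-Sobolev inequalities.** We say that $\pi$ satisfies LSI$(\kappa)$ if $\mathrm{KL}(\rho\|\pi)\le\frac\kappa2\mathbb E_\rho|\nabla\log(\rho/\pi)|^2$ for all $\rho$. This holds if $\nabla^2U\succeq I/\kappa$, and the constants add under convolution. It has the following standard consequences [11, 12]:

- the Poincaré inequality $\mathrm{Var}_\pi F\le\kappa\,\mathbb E_\pi|\nabla F|^2$;
- Talagrand's inequality $W_2^2(\rho,\pi)\le2\kappa\,\mathrm{KL}(\rho\|\pi)$;
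- concentration, $\pi(|F-\mathbb E_\pi F|>t)\le2e^{-t^2/(2\kappa)}$ for 1-Lipschitz $F$;
- the Bobkov–Götze inequality $\mathbb E_\pi e^{F-\mathbb E_\pi F}\le\mathbb E_\pi e^{\kappa|\nabla F|^2}$.

For $\kappa\ge1$, let $\mathcal P_\kappa$ be the set of targets with $U\in\mathcal S_1$ that satisfy LSI$(\kappa)$ and have a global mode at the origin.

**The proximal sampler.** Our benchmark is the ideal chain [13]
$$Y_t\sim\mathcal N(X_{t-1},\eta I),\qquad X_t\sim\pi_{Y_t},\qquad\pi_y(x)\propto e^{-U(x)-|x-y|^2/(2\eta)}.\tag{3}$$
It leaves $\pi$ invariant. Under LSI$(\kappa)$, each step divides the KL divergence to $\pi$ by at least $(1+\eta/\kappa)^2$ [14]. As with exactly integrated HMC, the rate does not depend on $d$, and the difficulty lies in carrying out a step.

**Previous work.** The theory of learned surrogates has concentrated on asymptotic correctness [1, 7, 15] and on estimation from independent samples [16, 17]. Query complexity has been studied for particular large classes. With noisy values, the best general bound we know is $\widetilde O(\kappa d)$ per sample [5]. With exact gradients, well-conditioned log-concave targets need only $d^{o(1)}$ queries [18], but more than any power of $\log d$ [19]. Rates for smoothness classes in fixed dimension are given in [20], and [21] determines how many independent samples are needed to learn a smooth strongly log-concave law. We know of no earlier result that gives an additive learning cost for general model families, or a two-sided bound for every class.

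## 3 Surrogate Induced Proximal Steps

Replacing $U$ by a model $f$ in (3) gives a density $\pi^f_y$. For small $\eta$, it is strongly log-concave with condition number close to one and a known gradient. It can be sampled, for instance by HMC, without evaluating the target, and we treat such draws as exact. The *local error* of $f$ is
$$D_f(y)=\mathrm{KL}(\pi_y\|\pi_y^f)^{1/2}.$$

A surrogate trained on its own proposals might fit well where it proposes and still miss the mass of the target. The following inequality rules this out within a proximal step.

**Proposition 1.** *Let $\mu,\nu$ be densities whose negative logarithms are $C^2$, with Hessians between $\alpha I$ and $\beta I$, where $\alpha>0$. Then*
$$\mathrm{KL}(\mu\|\nu)\le\frac{\beta}{2\alpha}\,\mathrm{Var}_\mu\Big(\log\frac\mu\nu\Big).$$

For Gaussian $\mu$ and convex $\log(\mu/\nu)$, the inequality with constant $1/2$ is due to W.-K. Chen [22], following Paouris and Valettas [23]. Our proof adapts Cordero-Erausquin's transport proof of the log-Sobolev inequality [24].

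For $a\in\mathcal S_{1/2}$, put $\gamma_a(x)\propto e^{-|x|^2/2-a(x)}$. We write $\mathbb E_a$, $\mathrm{Var}_a$ and $\mathrm{sd}_a$ for mean, variance and standard deviation under $\gamma_a$. In the coordinates $(x-y)/\sqrt\eta$, every $\pi_y^f$ is of this form with $a\in\mathcal S_\eta$.

**Proposition 2.** *Let $0<\epsilon\le\epsilon_0:=1/(16\log3d)$, $a,a'\in\mathcal S_\epsilon$ and $h\in\mathcal S_{2\epsilon}$.*

*(a) The quantities $\mathrm{Var}_a(a'-a)$, $\mathrm{Var}_{a'}(a'-a)$, $\mathrm{KL}(\gamma_a\|\gamma_{a'})$, $\mathrm{KL}(\gamma_{a'}\|\gamma_a)$ and $B(\gamma_a,\gamma_{a'})$ agree up to universal constant factors.*

*(b) Let $\sigma=\mathrm{sd}_a(h)$, and let $X,X'\sim\gamma_a$ be independent. For $t>0$,*
$$\mathbb P\big(|h(X)-\mathbb E_ah|>C(\sigma\sqrt t+\epsilon t)\big)\le2e^{-t}.$$
*If $\sigma\ge1$, then $\mathbb P(|h(X)-h(X')|\ge\sigma)\ge c$.*

*(c) If $\epsilon\le\epsilon_0/2$, then*
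$$\mathrm{sd}_{a'}(h)\le C\,\mathrm{sd}_a(h)+C(\epsilon/\epsilon_0)\,\mathrm{KL}(\gamma_a\|\gamma_{a'})^{1/2}.$$

*(d) If $f,g\in\mathcal S_\lambda$ and $\lambda\eta\le\epsilon_0$, then $y\mapsto\mathrm{KL}(\pi^f_y\|\pi^g_y)^{1/2}$ is $C\lambda\sqrt\eta$-Lipschitz.*

Both propositions are proved in Appendix A. Part (c) explains why no samples from the target are needed for training. Points proposed by a poor model $g$ may lie far from the typical set of $\pi_y$. They nevertheless measure the local error of every other model, up to a constant factor and a small fraction of $D_g(y)$.

## 4 Two Procedures for a Single Step

In this section, we fix a point $y$ and a tolerance $s\ge1$, and assume
$$\ell\ge C_0\log(2ds),\qquad\eta\le s^{-2}\ell^{-9},\qquad r:=s\ell^3.\tag{4}$$

### 4.1 Selecting a Surrogate

Let $w$ be a Borel probability measure on $\mathcal S_1$, the *prior*, and let $\mathcal V$ be the set of models not yet discarded. A *round* consists of three steps.

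1. Draw $g\sim w(\cdot\mid\mathcal V)$ and independent points $x_1,\dots,x_\ell\sim\pi^g_y$. Evaluate the target at these points.
2. Define the spread of the residuals of a model $f$ by
$$\Delta(f)=\max_i\{\hat U(x_i)-f(x_i)\}-\min_i\{\hat U(x_i)-f(x_i)\}.$$
3. If $\Delta(g)\le s\ell^2$, *accept* $g$. Otherwise *reject* it, and discard every $f$ with $\Delta(f)>\Delta(g)/\ell$.

**Proposition 3.** *Assume (4), condition on $g$, and fix any model $f$. With probability at least $1-e^{-c\ell}$, all of the following hold.*

*(a) If $g$ is accepted, then $\mathrm{KL}(\pi^g_y\|\pi_y)\le r^2$.*

*(b) If $D_f(y)\le s$, then $f$ is not discarded.*

*(c) If $g$ is rejected and $D_f(y)\ge D_g(y)$, then $f$ is discarded.*

The proof is in Appendix B. Since $g$ is random, on average at least half of the remaining models are no better than $g$. The procedure thus behaves like the halving algorithm of online learning and its randomised variant [25, 26].

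### 4.2 Correcting a Surrogate

An accepted surrogate can still be nearly singular with respect to $\pi_y$. We correct it gradually, revealing a surrogate draw through Gaussian observations of increasing precision, as in stochastic localisation [27, 28]. An auxiliary particle filter [29] follows these observations and weights them by estimated conditional means of $U-g$. Particle independent Metropolis–Hastings [30] then reduces the remaining bias geometrically. A Gaussian path is used in a related way in [31], for Lipschitz tilts of a Gaussian.

**Proposition 4.** *Assume (4). There is a procedure that, given a model $g$ with $\mathrm{KL}(\pi^g_y\|\pi_y)\le r^2$, returns a point whose law is within $e^{-c\ell}$ of $\pi_y$ in total variation. It always uses at most $s^6\ell^{30}$ evaluations.*

The procedure and its analysis are in Appendix C. We need only that the cost is polynomial in $s$, and have not optimised the exponents.

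## 5 The Elimination Sampler

Combining the two procedures gives a gradient-free adaptive sampler.

> **Algorithm 1: Elimination sampler**
>
> **Input:** prior $w$, parameters $s,\eta,\ell,M$, horizon $T$, start $X_0$.
>
> Set $\mathcal V\leftarrow\mathcal S_1$. For $t=1,\dots,T$:
>
> 1. Draw $Y_t\sim\mathcal N(X_{t-1},\eta I)$.
> 2. Run rounds at $y=Y_t$, updating $\mathcal V$, until a model $g$ is accepted.
> 3. Obtain $X_t$ by correcting $\pi^g_{Y_t}$ as in Proposition 4.
>
> Abort if $w(\mathcal V)=0$, or if more than $5(M+T+\ell)$ rounds are needed in total.

**Learning without mixing.** The first result assumes neither convexity nor a functional inequality, and the chain need not be near equilibrium.

**Theorem 5.** *Let $U\in\mathcal S_1$, $s,M\ge1$, $0<\varepsilon\le1/2$, $\ell\ge C_0\log(dsTM/\varepsilon)$ and $\eta\le s^{-2}\ell^{-9}$. Start the ideal chain (3) and Algorithm 1 from the same law. Call a model $f$ good if, along the ideal chain,*
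$$\mathbb P\Big(\max_{t\le T}D_f(Y_t)>s\Big)\le\varepsilon/4.$$
*If the good models have prior mass at least $e^{-M}$, then the laws of the two trajectories $(X_t,Y_t)_{t\le T}$ are within $\varepsilon$ in total variation. Algorithm 1 uses at most $5\ell M+Ts^6\ell^{31}$ evaluations.*

The whole trajectory is close to that of a fixed Markov chain, so no vanishing adaptation schedule is required.

**The trade-off between learning and sampling.** Under a log-Sobolev inequality, global measures of fit control the local errors. This gives (1).

**Theorem 6.** *Let $\pi\in\mathcal P_\kappa$, $M,b\ge1$, $0<\varepsilon\le1/2$ and $\ell\ge C_0\log(d\kappa NMb/\varepsilon)$. Fix one row of the table, and suppose that the models satisfying its condition have prior mass at least $e^{-M}$.*

| | Condition on $f$ | Cost per sample $q$ |
|---|---|---|
| (i) | $\mathrm{KL}(\pi\Vert\pi^f)\le e^{-\ell}$ | $\kappa$ |
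| (ii) | $J(f)\le b$ | $\kappa(\kappa+b)$ |
| (iii) | $B(\pi,\pi^f)\le b$ | $\kappa(\kappa+b)b^3$ |

*Then Algorithm 1, with burn-in and thinning, returns $N$ points whose joint law is within $\varepsilon$ of $\pi^{\otimes N}$ in total variation. The number of evaluations is at most*
$$5\ell M+(\kappa d+Nq)\,\ell^C.$$

Theorems 5 and 6 are proved in Appendix D. The trivial model has $J(0)\le d/2$. For fixed $\kappa$, row (ii) therefore interpolates linearly in the score matching objective between the random walk cost and a cost that depends on $d$ only through logarithms.

**Every class of targets.** Let $\mathcal P\subseteq\mathcal P_\kappa$ be non-empty. Define $H(b)$ as the logarithm of the largest number of members of $\mathcal P$ whose pairwise divergences $B$ all exceed $b$, and put
$$b_N=\min\{b\in\{1,2,\dots\}:H(b)\le Nb\}.$$

Let $\ell=\lceil C_0\log(2d\kappa N)\rceil$. Let $Q_N$ be the smallest budget of evaluations with which some algorithm returns $N$ points within total variation $1/4$ of $\pi^{\otimes N}$, for every $\pi\in\mathcal P$ and all noise satisfying (2). The algorithm may be randomised and adaptive, knows $\mathcal P$, and has unlimited computation. Its evaluations must lie in the ball of polynomial radius $e^\ell$. Without such a restriction, one remote evaluation could reveal arbitrarily many digits of a parameter.

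**Theorem 7.** *For every non-empty $\mathcal P\subseteq\mathcal P_\kappa$ and every $b\ge1$,*
$$\frac{\min\{H(b),Nb\}-6}{4\ell}\le Q_N\le(\kappa d+N\kappa^2b_N^4)\,\ell^C.$$
*In particular, for $N\ge d$,*
$$\frac{b_N-7}{4\ell}\;\le\;\frac{Q_N}{N}\;\le\;\kappa^2\,b_N^4\,\ell^C.$$

The proof is in Appendix E. If $\kappa$ is polylogarithmic in $dN$, then $Q_N/N$ is polylogarithmic exactly when $b_N$ is. Up to logarithms, the learning phase thus ends when $N$ reaches the entropy of the class at a polylogarithmic scale, and no method can end it sooner.

## 6 Examples

The two corollaries below are proved in Appendix E. In both, the output is within $\varepsilon$ of $\pi^{\otimes N}$ in total variation, and $\ell$ is $C_0$ times the logarithm of the product of $1/\varepsilon$ and the other parameters.

**Kernel exponential families.** Let $\mathcal H$ be the RKHS of a continuous kernel with $\mathsf k(x,x)\le1$. For a base density $\rho_0$, put $\rho_f\propto\rho_0e^f$. This is the type of model fitted by KMC.

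**Corollary 8.** *Let $R,b\ge1$. There is a sampler using at most*
$$5\ell R^2+(\kappa d+N\kappa^2b^4)\,\ell^C$$
*evaluations that succeeds for every $\pi\in\mathcal P_\kappa$ with $B(\pi,\rho_f)\le b$ for some $\|f\|_{\mathcal H}\le R$.*

The learning cost is thus controlled by the regulariser $\|f\|^2_{\mathcal H}$ used in [1]. Neither differentiability of the kernel nor decay of its spectrum is assumed.

**Parametric families.** The parameters may enter nonlinearly, as in a neural network.

**Corollary 9.** *Let $\{\pi_\theta\propto e^{-U_\theta}\}\subseteq\mathcal P_\kappa$ be indexed by a subset of the unit ball of $\mathbb R^m$. Suppose that, for some $\Lambda\ge1$,*
$$|\nabla U_\theta(x)-\nabla U_{\theta'}(x)|\le\Lambda(1+|x|)\,|\theta-\theta'|.$$
*Then $10m\ell^2+\kappa(d+N)\ell^C$ evaluations suffice for every member.*

**The learning cost is sharp.** Consider centred Gaussians with precision matrices between $I/2$ and $I$. A standard packing of sign matrices gives $e^{cd^2}$ of them whose precision matrices have pairwise squared Frobenius distance at least $cd$. Hence $H(cd)\ge cd^2$ for large $d$. By Theorem 7 and Corollary 9, the complexity is $d^2$ up to logarithms throughout $d\le N\le d^2$. The additive term $M$ in Theorem 6 therefore cannot be reduced by more than logarithmic factors.

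## 7 Discussion

For well-conditioned smooth targets, we have shown that the approach of [1] can remove the polynomial dependence on dimension precisely when the class has small enough entropy. Learning does not have to wait for mixing, and its cost adds to the cost of sampling.

The theorems concern Algorithm 1, not KMC as originally implemented, and they count evaluations rather than running time. For models that are linear in finitely many features, with a log-concave prior, each round adds linear constraints, so drawing $g$ is a log-concave sampling problem. For general families, including the covers used in Section 6, that step may be computationally hard. The powers of $\ell$ are large, and we make no claim of practical efficiency.

We have not closed the gap between $b_N$ and $b_N^4$. It would also be useful to allow relative noise that grows in the tails, as happens in Approximate Bayesian Computation.

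# Appendix

Section A proves Propositions 1 and 2. Sections B and C treat selection and correction. Section D proves the upper bounds, and Section E covers Theorem 7, the examples and unbounded noise.

## A Local Geometry

### Proof of Proposition 1

Write $\mu=e^{-V}$, $\nu=e^{-\tilde V}$ and $h=\tilde V-V$. Let $x\mapsto x+u(x)$ be the Brenier map from $\mu$ to $\nu$. Caffarelli's theorem [32, 33] states that this map is $\sqrt{\beta/\alpha}$-Lipschitz when $\nabla^2V\preceq\beta I$ and $\nabla^2\tilde V\succeq\alpha I$. Almost everywhere, $I+\nabla u$ is therefore symmetric with eigenvalues in $(0,\sqrt{\beta/\alpha}\,]$, and the change of variables formula [34] gives
$$h(x)=\tilde V(x)-\tilde V(x+u)+\log\det(I+\nabla u).$$

On that interval, $\log\lambda\le\lambda-1-\frac{\alpha}{2\beta}(\lambda-1)^2$ by Taylor's theorem. Put $S=\nabla V\cdot u-\operatorname{div}u$. Using strong convexity of $\tilde V$, we obtain
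$$h\le-S-\nabla h\cdot u-\frac{\alpha}{2\beta}\big(\beta|u|^2+\|\nabla u\|_F^2\big).$$

Integration by parts under $\mu$ gives $\mathbb ES=0$, $\mathbb E[\nabla h\cdot u]=\mathbb E[hS]$ and
$$\mathbb ES^2=\mathbb E\big[u^\top\nabla^2V\,u+\operatorname{tr}((\nabla u)^2)\big]\le\mathbb E\big[\beta|u|^2+\|\nabla u\|_F^2\big].$$
The identities hold for smooth compactly supported fields. They extend to Lipschitz $u$ by mollification and truncation, since $\mu$ has Gaussian tails. Hence
$$\mathrm{KL}(\mu\|\nu)=\mathbb Eh\le\mathrm{sd}_\mu(h)\,\|S\|_2-\frac{\alpha}{2\beta}\|S\|_2^2\le\frac{\beta}{2\alpha}\mathrm{Var}_\mu(h).\qquad\square$$

### Proof of Proposition 2

For any $a,h\in\mathcal S_{1/4}$, Proposition 1 gives
$$\log\mathbb E_ae^{h-\mathbb E_ah}=\mathrm{KL}(\gamma_a\|\gamma_{a-h})\le2\,\mathrm{Var}_a(h).\tag{5}$$
Write $\bar h=h-\mathbb E_ah$ and $\sigma=\mathrm{sd}_a(h)$. Every $\gamma_a$ below satisfies LSI$(2)$.

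**Part (b).** Apply (5) to $\lambda h$ with $|\lambda|\le1/(8\epsilon)$. Chernoff's bound gives the tail estimate. With $\lambda=1/(1+\sigma)$, we also have
$$\lambda^4\,\mathbb E_a\bar h^4/24\le\mathbb E_a\cosh(\lambda\bar h)-1\le e^{2\lambda^2\sigma^2}-1\le7\lambda^2\sigma^2.$$
Thus
$$\mathbb E_a\bar h^4\le168\,\sigma^2(1+\sigma)^2.\tag{6}$$
The variable $(h(X)-h(X'))^2$ has mean $2\sigma^2$ and, for $\sigma\ge1$, second moment at most $C\sigma^4$. The Paley–Zygmund inequality gives the second claim.

**Part (a).** Take $h=a'-a$. We first show that
$$\sigma^2\le C\,\mathrm{KL}(\gamma_{a'}\|\gamma_a).\tag{7}$$

The 2-Lipschitz field $x+\nabla a'(x)$ has mean zero under $\gamma_{a'}$ and mean $\mathbb E_a\nabla h$ under $\gamma_a$. Therefore $|\mathbb E_a\nabla h|\le2W_2(\gamma_a,\gamma_{a'})$. Talagrand's inequality, together with the Poincaré inequality for each $\partial_ih$, gives
$$\mathbb E_a|\nabla h|^2\le16\,\mathrm{KL}+d/32,\tag{8}$$
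with KL in either direction. Since $\sigma^2\le2\mathbb E_a|\nabla h|^2$, this proves (7) when $\sigma^2>d$.

Suppose now that $\sigma^2\le d$. For $t\in[0,1]$, put $v(t)=\mathrm{Var}_{a+th}(h)$ and $k(t)=\mathrm{KL}(\gamma_{a+th}\|\gamma_a)$, so that $k'(t)=tv(t)$. Proposition 1 gives
$$\chi\,k(t)\le tk'(t),\qquad\chi=2\,\frac{1-\epsilon_0}{1+\epsilon_0}\ge2-4\epsilon_0.$$
Hence $t^{-\chi}k(t)$ is non-decreasing.

To bound $k$ near zero, let $\bar h'$ be an independent copy of $\bar h$ under $\gamma_a$. By $e^{-x}\ge1-x$ and (5),
$$v(t)=\frac{\mathbb E[(\bar h-\bar h')^2e^{-t(\bar h+\bar h')}]}{2(\mathbb Ee^{-t\bar h})^2}\ge\big(\sigma^2-t\,|\mathbb E\bar h^3|\big)e^{-4t^2\sigma^2}.$$
By (6) and Cauchy–Schwarz, $|\mathbb E\bar h^3|\le26\sqrt d\,\sigma^2$. Thus $v(t)\ge\sigma^2/2$ for $t\le t_0:=1/(60\sqrt d)$, and
$$k(1)\ge t_0^{-\chi}k(t_0)\ge t_0^{4\epsilon_0}\sigma^2/4\ge\sigma^2/(4e).$$
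This proves (7).

Proposition 1 also gives $\mathrm{KL}(\gamma_{a'}\|\gamma_a)\le\mathrm{Var}_{a'}(h)$. Combining this with (7), and then exchanging $a$ and $a'$, shows that the first four quantities are comparable. Finally, with $\bar a=(a+a')/2$,
$$2B(\gamma_a,\gamma_{a'})=\mathrm{KL}(\gamma_{\bar a}\|\gamma_a)+\mathrm{KL}(\gamma_{\bar a}\|\gamma_{a'}).$$
The two terms are comparable to $\mathrm{Var}_a(h/2)$ and $\mathrm{Var}_{a'}(h/2)$.

**Part (c).** Let $\lambda=\epsilon_0/(4\epsilon)$, so that $a'\pm\lambda h\in\mathcal S_{\epsilon_0}$. By (a),
$$c\lambda^2\,\mathrm{Var}_{a'}(h)\le\sum_\pm\mathrm{KL}(\gamma_{a'}\|\gamma_{a'\mp\lambda h})=\sum_\pm\log\mathbb E_{a'}e^{\pm\lambda\bar h}.$$
Jensen's inequality gives $\gamma_{a'}/\gamma_a\le\exp\{-(a'-a)+\mathbb E_a(a'-a)\}$. By Cauchy–Schwarz and (5), each term on the right is at most
$$\tfrac12\log\mathbb E_a(\gamma_{a'}/\gamma_a)^2+\tfrac12\log\mathbb E_ae^{\pm2\lambda\bar h}\le4\,\mathrm{Var}_a(a'-a)+4\lambda^2\sigma^2.$$
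Divide by $\lambda^2$ and apply (a).

**Part (d).** Put $a(x)=f(y+\sqrt\eta x)$, $a'(x)=g(y+\sqrt\eta x)$ and $k=\mathrm{KL}(\gamma_a\|\gamma_{a'})$. Let a dot denote differentiation in $y$ along a unit vector. Both $\dot a$ and $\dot a'$ are $\lambda\sqrt\eta$-Lipschitz in $x$. Differentiating under the integral gives
$$\dot k=\mathbb E_a\dot a'-\mathbb E_{a'}\dot a'-\mathrm{Cov}_a(a'-a,\dot a).$$
Talagrand's inequality bounds the difference of means by $C\lambda\sqrt{\eta k}$. The Poincaré inequality and (a) give the same bound for the covariance. Thus $|\dot k|\le C\lambda\sqrt{\eta k}$, which is the claim. $\square$

## B Selection

### Proof of Proposition 3

For $\phi\in\{f,g\}$, let $v_\phi$ be the standard deviation of $U-\phi$ under $\pi^g_y$. We apply Proposition 2 with $\epsilon=\eta$, noting that $\eta/\epsilon_0\le\ell^{-8}$.

Use the tail bound of part (b) at each of the $\ell$ points with $t=\ell$, and its second claim on $\lfloor\ell/2\rfloor$ disjoint pairs. The noise changes a spread by at most 2. With probability at least $1-e^{-c\ell}$, both choices of $\phi$ therefore satisfy
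$$v_\phi-2\le\Delta(\phi)\le C\sqrt\ell\,(v_\phi+1).$$
The lower bound is trivial if $v_\phi<1$. We work on this event. Parts (a) and (c) of Proposition 2 give, with the argument $y$ omitted,
$$cD_g\le v_g\le CD_g,\qquad v_f\le CD_f+C\ell^{-8}D_g,\qquad D_f\le Cv_f+C\ell^{-8}D_g.$$

(a) If $g$ is accepted, Proposition 1 gives $\mathrm{KL}(\pi^g_y\|\pi_y)\le v_g^2\le(s\ell^2+2)^2\le r^2$.

(b) Models are discarded only if $\Delta(g)>s\ell^2$. In that case $D_f\le s$ implies
$$\Delta(f)\le C\sqrt\ell\,\big(s+\ell^{-8}\Delta(g)\big)\le C\ell^{-3/2}\Delta(g)\le\Delta(g)/\ell.$$

(c) If $D_f\ge D_g$, then $v_f\ge cD_g\ge cv_g$. Since $\Delta(g)>\ell^2$,
$$\Delta(f)\ge c\,\ell^{-1/2}\Delta(g)-C>\Delta(g)/\ell.\qquad\square$$

## C Correction

In the coordinates $(x-y)/\sqrt\eta$, the surrogate is $\mu=\gamma_a$ and the target is $\nu=\gamma_{a+h}$, where $a,a+h\in\mathcal S_\eta$ and $\mathrm{KL}(\mu\|\nu)\le r^2$. An evaluation gives $\hat h(x)$ with $|\hat h-h|\le1$ and $\mathbb Ee^{-\hat h}=e^{-h}$. By (4), $\eta\le r^{-2}\ell^{-3}$. Set
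$$\omega=(r\ell)^{-2},\qquad\tau_j=(1+\omega)^{-j},\qquad n=\lceil r^2\ell^3\rceil,\qquad K=n\ell^2.$$

Let $X\sim\mu$, let $W$ be an independent Brownian motion, and put $z_j=\tau_j(t_jX+W_{t_j})$ with $t_j=1/\tau_j-1$. Given $z_0,\dots,z_j$, the law of $X$ is $\mu_{j,z_j}$, where
$$\mu_{j,z}(x)\propto e^{-a(x)-|x-z|^2/(2\tau_j)}.$$
Thus $(z_j)$ is a Markov chain started at zero, with transitions
$$z_{j+1}=\frac{z_j+\omega X'+\sqrt{\omega\tau_j}\,\xi}{1+\omega},\qquad X'\sim\mu_{j,z_j},\quad\xi\sim\mathcal N(0,I)\text{ independent}.\tag{9}$$

### Algorithmic Description

One *filter* has levels $0,\dots,n+1$, each with $K$ particles. A particle carries a position, a value $\hat m$ and a weight $G$.

1. At level 0, all particles have $z=0$, $\hat m=0$ and $G=1$.
2. At each later level, every particle independently chooses a parent from the previous level, with probability proportional to weight.
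3. At a level $j\le n$, it moves from its parent to $z$ by (9). Its value is the average of $\hat h$ over $\lceil r^2\ell^2\rceil$ fresh draws from $\mu_{j,z}$.
4. At level $n+1$, its position is a draw $x$ from $\mu_{n,z}$ at the parent's $z$, and its value is $\hat h(x)$.
5. In both cases, $G=\exp(\hat m_{\rm parent}-\hat m)$.

The filter returns a position $X^*$ from the last level, chosen in proportion to weight, together with $\Gamma=\prod_j\bar G_j$, where $\bar G_j$ is the mean weight at level $j$.

We run $\ell$ independent filters. Starting from the first output, we move to each subsequent one with probability $\min(1,\Gamma_{\rm new}/\Gamma_{\rm current})$, and return the final position. The number of evaluations is at most $\ell(n+1)K\lceil r^2\ell^2\rceil\le s^6\ell^{30}$.

### Proof of Proposition 4

Let $\nu_{j,z}\propto e^{-h}\mu_{j,z}$. Both $\mu_{j,z}$ and $\nu_{j,z}$ satisfy LSI$(2\tau_j)$, and Proposition 2 and (5) apply to them after rescaling. Define
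$$m_j(z)=\mu_{j,z}(h),\qquad Z_j(z)=\mu_{j,z}(e^{-h}),\qquad k_j(z)=\mathrm{KL}(\mu_{j,z}\|\nu_{j,z}).$$
Then $k_j=m_j+\log Z_j$. Write $Z=Z_0(0)$.

**Step 1: $k_j$ is nearly constant.** Along the chain $(z_j)$, both $m_j$ and $Z_j$ are martingales, so $k_j$ is a supermartingale. Hence $c_j:=\mathbb E\,k_j(z_j)^{1/2}\le r$. At level $n$, we have $\tau_n\le e^{-\ell/2}$, and the log-Sobolev inequality with (8) gives
$$c_n^2\le\tau_n\,\mathbb E_\mu|\nabla h|^2\le e^{-\ell/2}(16r^2+d)\le r^{-2}.$$
By Proposition 2(d), $k_j^{1/2}$ is $C\eta$-Lipschitz. The law of $z_j$ satisfies LSI$(3)$, so
$$\mathbb P\big(|k_j(z_j)^{1/2}-c_j|>1/r\big)\le2e^{-c/(\eta r)^2}\le2e^{-cr^2\ell^6}.\tag{10}$$

**Step 2: all particles are regular.** Call a particle at level $1\le j\le n$ *regular* if
$$|k_j(z)^{1/2}-c_j|\le1/r\qquad\text{and}\qquad|\hat m-m_j(z)|\le2.$$
The first condition implies $|k_j(z)-c_j^2|\le3$ and $k_j(z)\le4r^2$. At level $n$, it implies $k_n(z)\le4/r^2$. Particles at levels $0$ and $n+1$ are regular by convention.

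Bounding each parent-selection probability by one shows, by induction, that the law of a position at level $j$ is at most $K^j$ times that of $z_j$. Since $K^n\le e^{2r^2\ell^4}$, (10) shows that all particles satisfy the first condition with probability at least $1-e^{-\ell}$.

Given the first condition, $\mathrm{Var}_{\mu_{j,z}}(h)\le Cr^2$ by Proposition 2(a). By (5) and Chernoff's bound, the second condition then fails with probability at most $2e^{-c\ell^2}$. Altogether, all particles are regular with probability at least $1-2e^{-\ell}$.

**Step 3: moments of one move.** Let $z$ be the position of a regular particle at level $j<n$, let $z'$ follow (9), and put $F=\log Z_{j+1}$. The gradient $\nabla F(z')$ is the difference of the means of $\nu_{j+1,z'}$ and $\mu_{j+1,z'}$, divided by $\tau_{j+1}$. By Talagrand's inequality, $|\nabla F|^2\le4k_{j+1}/\tau_{j+1}$.

The law of $z'$ satisfies LSI$(2\omega\tau_{j+1})$, and $\log Z_j(z)\ge\mathbb EF(z')$ by Jensen's inequality. The Bobkov–Götze inequality, applied to $\ell F$, therefore gives
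$$\mathbb E\Big(\frac{Z_{j+1}(z')}{Z_j(z)}\Big)^{\ell}\le\mathbb E\,e^{8k_{j+1}(z')/r^2}\le C.\tag{11}$$
The last bound holds because $k_{j+1}(z')^{1/2}$ has mean at most $2r$ and Gaussian tails of scale at most one.

For a regular particle at level $n$ and $x\sim\mu_{n,z}$, we have $e^{-\hat h(x)}/Z_n(z)\le e^{1-h(x)+m_n(z)}$. By (5) and Proposition 2(a),
$$\big\|e^{-\hat h(x)}/Z_n(z)\big\|_{L^\ell}\le e^{1+C\ell/r^2}\le C.\tag{12}$$

**Step 4: unbiasedness.** Fix a bounded function $\varphi$. Give a particle at level $j\le n$ the mark $q=e^{\hat m}\mu_{j,z}(e^{-h}\varphi)$, and a particle at the last level the mark $q=\varphi(x)$. Given its parent, a particle's product $Gq$ has expectation equal to the parent's mark. This follows from the tower property and, at the last level, from unbiasedness of $e^{-\hat h}$. Hence
$$\Gamma_j=\Big(\prod_{i<j}\bar G_i\Big)\frac1K\sum_{\text{level }j}Gq$$
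is a martingale. Comparing its first and last terms gives
$$\mathbb E[\Gamma\varphi(X^*)]=Z\,\nu(\varphi).\tag{13}$$

**Step 5: the tail of $\Gamma$.** Take $\varphi=1$, so that $\Gamma_0=Z$ and $\Gamma_{n+1}=\Gamma$. For $1\le j\le n$, a mark equals $\exp(k_j+\hat m-m_j)$, and at level 0 all marks coincide. If all particles at level $j$ are regular, their marks therefore differ by a factor of at most $e^{10}$. By (11) and (12), conditionally on the past, $\Gamma_{j+1}/\Gamma_j$ is then an average of $K$ independent variables with mean one and $L^\ell$ norm at most $C$.

For $p\ge2$ and $\mathbb E[\zeta\mid\xi]=0$, one has $\|\xi+\zeta\|_p^2\le\|\xi\|_p^2+(p-1)\|\zeta\|_p^2$ [35]. Applying this $K$ times bounds the conditional $L^\ell$ norm of $\Gamma_{j+1}/\Gamma_j$ by $(1+C\ell/K)^{1/2}$.

Let $\theta$ be the first level with an irregular particle, or $n+1$ if there is none. Then $\mathbb E\Gamma_\theta=Z$ and
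$$\|\Gamma_\theta\|_{L^\ell}\le Z(1+C\ell/K)^{(n+1)/2}\le2Z.$$
The event $E=\{\theta=n+1,\ \Gamma\le6Z\}$ thus has $\delta:=\mathbb P(E^c)\le3e^{-\ell}$. By Cauchy–Schwarz,
$$\mathbb E[\Gamma\mathbf 1_E]=Z-\mathbb E[\Gamma_\theta\mathbf 1_{E^c}]\ge Z(1-2\sqrt\delta).$$

**Step 6: the Metropolis steps.** Condition on $E$ occurring in all $\ell$ filters, at a cost of $\ell\delta$ in total variation. The procedure is then an independence sampler whose stationary law has density $\Gamma/\mathbb E[\Gamma\mid E]\le12$ relative to its proposal. From any start, its distance from stationarity after $\ell-1$ steps is at most $(11/12)^{\ell-1}$ [36]. By (13), the stationary law of the position is at most $\nu/(1-2\sqrt\delta)$, and so lies within $2\sqrt\delta$ of $\nu$. The three errors sum to at most $e^{-c\ell}$. $\square$

## D Upper Bounds

### Proof of Theorem 5

The evaluation count follows from the cap $R_*=5(M+T+\ell)$ on rounds and from Proposition 4. Let $\delta=e^{-c\ell}$ bound the errors in Propositions 3 and 4.

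Consider the *idealised run*, in which every correction is replaced by an exact draw from $\pi_{Y_t}$. By Propositions 3(a) and 4, it can be coupled to agree with Algorithm 1 except with probability $(R_*+T)\delta$. In the idealised run, the chain (3) can be generated in advance, independently of the randomness used in the rounds. It remains to bound the probability that this run aborts.

*Many models survive.* By Proposition 3(b), a fixed good model is ever discarded with probability at most $\varepsilon/4+R_*\delta$. By Fubini's theorem and Markov's inequality, the final set satisfies
$$w(\mathcal V)\ge e^{-M}/2\tag{14}$$
except with probability $\varepsilon/2+2R_*\delta$.

*Rejections remove mass.* Condition on the chain and on all earlier rounds. Let $\mathcal V'$ be the set after the next round, and draw $f\sim w(\cdot\mid\mathcal V)$ independently of that round. Since $f$ and $g$ are independent with the same law, Proposition 3(c) gives
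$$\mathbb E\Big[\frac{w(\mathcal V')}{w(\mathcal V)}\mathbf 1_{\rm reject}\Big]\le\mathbb P\big(D_f(y)<D_g(y)\big)+\delta\le\tfrac12+\delta.$$

Let $n_-$ and $n_+$ count the rejections and acceptances so far. Since $\frac32(\frac12+\delta)+\frac15\le1$, the process
$$w(\mathcal V)\,(3/2)^{n_-}\,5^{-n_+}$$
is a non-negative supermartingale started at one. Its final value is at most $e^\ell$ except with probability $e^{-\ell}$. Together with (14) and $n_+\le T$, this gives
$$n_-\le\frac{M+\ell+\log2+T\log5}{\log(3/2)}<4(M+T+\ell).$$
The run then does not abort. The total error is at most $\varepsilon/2+(3R_*+T)\delta+e^{-\ell}\le\varepsilon$. $\square$

### Proof of Theorem 6

We apply Theorem 5 twice, each time with accuracy $\varepsilon/4$. Both horizons are polynomial in $d,\kappa,N,b,\ell$. After enlarging $C_0$, its condition on $\ell$ therefore holds, and a model is good whenever $\mathbb P(D_f(Y_t)>s)\le e^{-\ell}$ for every $t$. Let $Y\sim\pi*\mathcal N(0,\eta I)$.

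**Burn-in.** The covariance of $\pi$ is at most $\kappa I$. Gaussians maximise entropy for a given covariance, so $\pi(0)=\max\pi\ge(e\kappa)^{-d/2}\gamma_0(0)$, where $\gamma_0=\mathcal N(0,I)$. Since also $\pi(x)\ge\pi(0)e^{-|x|^2/2}$,
$$\gamma_0\le(e\kappa)^{d/2}\pi.\tag{15}$$

Start from $\gamma_0$ with the single model $f=0$, and with $s=M=1$ and $\eta=1/(d\ell^9)$. Integrating the inequality
$$e^{-U(x-v)}\ge e^{-U(x)}e^{v\cdot\nabla U(x)-|v|^2/2}$$
gives $\mathbb E_\pi e^{v\cdot\nabla U}\le e^{|v|^2/2}$. Averaging over $v\sim\mathcal N(0,I/2)$ gives $\mathbb E_\pi e^{|\nabla U|^2/4}\le2^{d/2}$.

By the Gaussian log-Sobolev inequality, $D_0(y)^2\le\frac\eta2\mathbb E_{\pi_y}|\nabla U|^2$. By (15) and invariance, the law of each $Y_t$ is at most $(e\kappa)^{d/2}$ times that of $Y$. Jensen's and Markov's inequalities now give
$$\mathbb P(D_0(Y_t)>1)\le(2e\kappa)^{d/2}e^{-1/(2\eta)}\le e^{-\ell}.$$
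After $\lceil\kappa\ell/\eta\rceil$ steps, the ideal chain is within KL divergence $e^{-\ell}\frac d2\log(e\kappa)$ of $\pi$. Burn-in thus costs $\kappa d\ell^C$ evaluations. At a further cost of $\varepsilon/4$ in total variation, we may assume that the second run starts from $\pi$.

**Thinning.** In the second run, keep every $k$-th state, where $k=1+\lceil\kappa\ell/\eta\rceil$. The contraction of KL and data processing bound the mutual information by
$$I(X_0;X_k)\le e^{-\ell}I(X_0;X_1)\le e^{-\ell}I(X_0;Y_1)\le e^{-\ell}\kappa d/(2\eta).$$
By the chain rule and Pinsker's inequality, the $N$ retained states are within $\varepsilon/4$ of $\pi^{\otimes N}$. This run costs at most $5\ell M+N\kappa\eta^{-1}s^6\ell^C$ evaluations. It remains to choose $s$ and $\eta$.

**Row (i).** Take $s=1$ and $\eta=\ell^{-9}$. The chain rule gives $\mathbb ED_f(Y)^2\le\mathrm{KL}(\pi\|\pi^f)\le e^{-\ell}$, so $f$ is good by Markov's inequality.

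In the other two rows, $\eta\kappa\le\ell^{-9}$. Since $Y$ satisfies LSI$(\kappa+\eta)$, Proposition 2(d) gives
$$\mathbb P\big(|D_f(Y)-\bar D|>t\big)\le2e^{-\ell^2t^2},\qquad\bar D:=\mathbb ED_f(Y).\tag{16}$$

**Row (ii).** Take $s=1$ and $\eta=1/((\kappa+b)\ell^9)$. Each $\pi_y^f$ satisfies LSI$(2\eta)$, so $\mathbb ED_f(Y)^2\le2\eta J(f)\le1/4$. By (16), $f$ is good.

**Row (iii).** Attaching the same Gaussian observation to $\pi$ and $\pi^f$ does not change the divergence $B$ between the joint laws. Conditioning on that observation, and using Cauchy–Schwarz and Proposition 2(a), we get
$$e^{-2b}\le\mathbb E\,e^{-2B(\pi_Y,\pi^f_Y)}\le\mathbb E\,e^{-cD_f(Y)^2}.$$
By (16), the right side is at most $e^{-c\bar D^2/4}+2e^{-\ell^2\bar D^2/4}$. Hence $\bar D\le C_1\sqrt b$ for a universal $C_1$. Take $s=C_1\sqrt b+1$ and $\eta=1/((\kappa+s^2)\ell^9)$. By (16), $f$ is good.

In each row, $\kappa\eta^{-1}s^6\le q\,\ell^C$. $\square$

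## E Entropy Bounds

### Proof of Theorem 7

**Lower bound.** Choose $L=\min\{e^{H(b)},\lceil e^{Nb/2}\rceil\}$ members of $\mathcal P$ with pairwise divergence greater than $b$. Given $N$ independent samples from one of them, maximum likelihood misidentifies it with probability at most $(L-1)e^{-Nb}\le e^{-1/2}$, by the Bhattacharyya bound. Applied to the output of a valid sampler, it therefore identifies each member with probability at least $3/4-e^{-1/2}>1/8$.

Normalise each potential by $U(0)=0$, so that $0\le U(x)\le|x|^2/2$. Let $U-\hat U$ be uniform on $[c_*-1,c_*]$, where $c_*=-\log(1-e^{-1})$. This noise satisfies (2). Every answer has conditional density at most one and lies in a fixed interval of length $e^{2\ell}$.

For each target, the law of a run with budget $Q$ is thus at most $e^{2\ell Q}$ times the law obtained from independent uniform answers on that interval. Summing the probabilities of correct identification gives $L/8\le e^{2\ell Q}$. This implies the first lower bound. For the second, take $b=b_N-1$ when $b_N\ge2$, so that $H(b)>Nb$.

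**Upper bound.** By (15), any two members of $\mathcal P_\kappa$ have $B\le\frac d2\log(e\kappa)$, so $b_N\le d\kappa$. A largest packing at scale $b_N$ has at most $e^{Nb_N}$ members, and every $\pi\in\mathcal P$ is within $b_N$ of one of them. Apply Theorem 6(iii) with the uniform prior on their potentials, $M=Nb_N$ and $\varepsilon=1/10$.

It remains to check the radius. Talagrand's inequality and (15) give $|\mathbb E_\pi X|^2\le\kappa d\log(e\kappa)$. By (15), concentration and Theorem 5, all $|Y_t|$ are at most $e^\ell/4$ except with probability $1/10$.

Every model used has zero gradient at the origin, so the mode of $\pi^g_y$ has norm at most $2|y|$. For $|y|\le e^\ell/4$, concentration then gives $\pi^g_y(|x|>e^\ell)\le\exp(-e^\ell)$. By Step 2 of Appendix C, given $g$ and $y$, each evaluation point has law at most $K^n\pi_y^g$, and $K^n\le\exp(e^{\ell/2})$. Aborting at the first request outside the ball therefore leaves the total error below $1/4$. $\square$

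### Proof of Corollary 8

Let $\mathcal P$ be the class of targets in the statement. We bound its entropy with a Gaussian process prior, as is customary in Bayesian nonparametrics [37].

Let $G$ be a measurable centred Gaussian process with covariance $\mathsf k$. Fix $\pi\in\mathcal P$ and a corresponding $f$, and let $\lambda\propto\sqrt{\pi\rho_f}$ be a probability density. Jensen's inequality gives
$$B(\pi,\rho_{f+G})\le b-\tfrac12\lambda(G)+\tfrac12\log\rho_f(e^G).$$
The right side has expectation at most $b+1/4$. With $b'=2b+1/2$, Markov's inequality shows that $B(\pi,\rho_{f+G})\le b'$ with probability at least $1/2$. The KL divergence between the laws of $f+G$ and $G$ is $\|f\|_{\mathcal H}^2/2$, so data processing yields
$$\mathbb P\big(B(\pi,\rho_G)\le b'\big)\ge e^{-R^2-2}.\tag{17}$$

Now take $L$ members of $\mathcal P$ with pairwise divergence greater than $2b'+1$. Suppose that $j$ of them are within $b'$ of a single density. Summing over these, Cauchy–Schwarz gives
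$$j^2e^{-2b'}\le\Big\|\sum\sqrt{\pi_i}\Big\|_{L^2}^2\le j+j^2e^{-2b'-1},$$
so $j\le e^{2b'+1}$. Summing (17) over all $L$ members gives $Le^{-R^2-2}\le e^{2b'+1}$, that is,
$$H(4b+2)\le R^2+4b+4.$$
Apply Theorem 6(iii) with the uniform prior on a largest packing at this scale. $\square$

### Proof of Corollary 9

The parameter set has an internal $e^{-\ell}$-net with at most $e^{2m\ell}$ points. If $\theta'$ is the point of the net nearest to $\theta$, the log-Sobolev inequality gives
$$\mathrm{KL}(\pi_\theta\|\pi_{\theta'})\le\tfrac\kappa2\Lambda^2e^{-2\ell}\,\mathbb E_{\pi_\theta}(1+|X|)^2\le e^{-\ell},$$
because $\mathbb E_{\pi_\theta}|X|^2\le2\kappa d\log(e\kappa)$. Apply Theorem 6(i) with the uniform prior on the net and $M=2m\ell$. $\square$

### Unbounded Noise

Suppose that the available estimator is $e^{-U(x)}\zeta$, where $\zeta\ge0$, $\mathbb E\zeta=1$ and $\mathbb Ee^{\zeta/A}\le2$ for every $x$. By Bernstein's inequality, an average of $CA^2\ell$ copies of $\zeta$ lies in $[1/2,3/2]$ except with probability $e^{-4\ell}$. By Cauchy–Schwarz, its mean conditional on that event is within $Ce^{-2\ell}$ of one. Moving mass at most $Ce^{-2\ell}$ to an endpoint restores the mean to one.

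The averaged estimator is therefore within $Ce^{-2\ell}$ in total variation of one that satisfies (2). Our algorithms use fewer than $e^\ell$ evaluations. All the upper bounds thus remain valid, with the number of evaluations multiplied by $CA^2\ell$ and an additional error of at most $Ce^{-\ell}$.
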